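# Surfing with Strangers: Sample-Efficient Learning of Personal Search Sequences in Arbitrarily Diverse Communities

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the websurfing model of Ioannidis and Massoulié, a surfer has a hidden topic each day and visits websites until one covers it. Their mechanism optimizes over i.i.d. recommendations, and its guarantees for shared feedback require similar interests. We remove both restrictions. For $U$ surfers with arbitrary interests over $M$ topics, and $N$ websites, we give a content-agnostic mechanism that explores for $T$ days and then assigns each surfer her own sequence of websites. For every fixed non-increasing, summable rating function, the expected shortfall from the best of *all* strategies, averaged over surfers, is at most
$$\sqrt{M/T}+M^9\sqrt{N/(UT)}$$
up to logarithmic factors. For $2\le M\le N$, the first term is necessary even if the topic coverage of every website is known. The second is necessary up to the power of $M$. If ratings during exploration also count, we obtain cumulative regret of order $T^{2/3}$. For strictly decreasing ratings, no smaller exponent is compatible with polynomial dependence on $M$ and $N$. Our results concern the amount of feedback needed: the mechanism uses a coordinator and is not computationally efficient.

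## 1. INTRODUCTION

A recommendation engine often knows neither what a user wants today nor what the pages it shows are about. It sees only that she rejects some pages and eventually accepts one. Ioannidis and Massoulié [1] showed that this feedback suffices to find the best distribution from which to draw recommendations independently. They also showed that a community can reduce noise by averaging its feedback. The price is a bias governed by the community's *diameter*, the largest distance between two interest profiles. They identify this trade-off between size and diameter as a key finding.

Two obstacles separate these results from fully personalized search. First, independent recommendations are not optimal. A rejection is evidence about today's topic, and should affect what is shown next. There are, however, $N^k$ sequences of $k$ websites, and the concavity used in [1] is lost. Second, one surfer cannot explore a large web, and there may be nobody whose interests are close to hers. We therefore ask: *can surfers with unrelated interests learn, together, the best search sequence for each of them, without anyone inspecting content?*

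Our first contribution is a positive answer in the model of [1], with performance averaged over surfers and no limit on computation. For a fixed rating function, accuracy $\varepsilon$ is reached after
$$\frac{M+M^{18}N/U}{\varepsilon^2}$$
days, up to logarithmic factors. The diameter does not appear, and the topics need not be separated, frequent, or identifiable. In fact, the mechanism estimates each surfer's probability of success on all sequences up to a chosen length, at a cost polylogarithmic in that length.

Our second contribution is a pair of lower bounds, matching this dependence on $N$, $U$ and $\varepsilon$. When $2\le M\le N$ and $U\ge M^{17}N$, they match the dependence on $M$ as well. In this regime, a crowd of strangers is as useful as exact knowledge of every website's coverage, up to logarithmic factors in the worst case.

Section 2 reviews related work and Section 3 describes the system. We state the main results in Section 4 and prove them in Section 5. Section 6 treats the cost of exploration, and Section 7 concludes.

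## 2. RELATED WORK

Ranked bandits [2] and online submodular maximization [3] learn lists from similar feedback. They are efficient, but guarantee a fraction $1-1/e$ of the optimal success probability. Improving this fraction in polynomial time is NP-hard even when all parameters are known [4]. We seek the optimum itself, separately for each surfer, and count days rather than computation.

A single surfer resembles an episodic latent bandit. For $A$ actions, $M$ hidden contexts and episodes of length $H$, Kwon et al. [5] need $\mathrm{poly}(A)+\mathrm{poly}(M,H)^{\min(H,2M-1)}$ episodes. Their objective and feedback differ from ours, since their episodes continue after a success. They also have a single mixing distribution, whereas we have one per surfer.

If only the first recommendation counts, our problem is a low-rank bandit. Lee et al. [6] obtain near-optimal sample complexity when users form a few groups of identical members. Other guarantees depend on incoherence and condition numbers [7], or on a few extreme items [8]. Treating every sequence as an item would replace $N$ by $N^k$ in such results. Multi-task linear bandits [9] require known action features, and the mixture-model method of Kleinberg and Sandler [10] depends on a quantitative independence between topics.

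Our proof uses several existing ideas. Lemma 1 is a volumetric spanner bound, as in [11], and its use under misspecification follows [12]. Lemma 2 is the standard determinant argument from linear bandits. Lemma 3 adapts the integer Carathéodory argument of Eisenbrand and Shmonin [13]. Growing a basis of tests is familiar from learning automata [14], mixtures [15] and low-rank matrices [16]. Liu and Moitra [17] use projections to stop errors from compounding along a sequence. Our bias correction is of doubly robust type [18]. Products of independent batch means appear in [19], and batches of many sizes in [6]. We prove all of these tools in the forms we need.

## 3. SYSTEM DESCRIPTION

### 3.1 Websites, Topics and Surfers

We use the model of [1]. There are $N\ge2$ websites, $M$ topics and $U\ge 1$ surfers. Surfer $s$ has an *interest profile* $d_s$, an arbitrary distribution over topics. Each day she draws a topic $f$ from $d_s$ and keeps it for that day. Each visit to website $w$ then succeeds with probability $p_{w,f}$. Topic draws are independent, and visits are independent given the topics. Her session ends at the first success, whose position is denoted by $Y$.

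Define $q_w\in[0,1]^M$ by $q_w(f)=1-p_{w,f}$. Vectors are multiplied coordinatewise. For a finite sequence $\sigma=(w_1,\dots,w_k)$, with repetitions allowed, let $q_\sigma=q_{w_1}\cdots q_{w_k}$. Writing $d_s(h)=\sum_f d_{s,f}h(f)$, the probability that surfer $s$ rejects all of $\sigma$ is
$$S_s(\sigma)=d_s(q_\sigma).$$

### 3.2 Strategies and Ratings

A session has rating $R(Y)$, with $R(\infty)=0$. Apart from normalization, our assumption on $R$ is that of [1].

**Assumption 1.** *$R$ is non-increasing, $R(1)=1$, and $L=\sum_{k\ge1}|R(k)|<\infty$.*

Before a session ends, only rejections have been observed. Hence every strategy for one day, however adaptive, is a distribution over infinite sequences of websites. With $r_k=R(k)-R(k+1)\ge0$, the expected rating of a sequence $\sigma$ is
$$V_s(\sigma)=\sum_{k\ge1}r_k\big(1-S_s(\sigma_{\le k})\big),\tag{1}$$
where $\sigma_{\le k}$ is its prefix of length $k$. Our benchmark is $V_s^*=\sup_\sigma V_s(\sigma)$.

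This benchmark can exceed the i.i.d. optimum of [1]. Take two equally likely topics and two websites, each always covering one topic and never the other. If $R(Y)=\mathbf 1_{Y\le2}$, then $V_s^*=1$, while the best i.i.d. strategy achieves $3/4$.

### 3.3 Learning Mechanisms

On each of $T\ge2$ days, a mechanism chooses a sequence for every surfer, based on all earlier feedback, and observes where each session ends. It is not told the topics, the profiles, the probabilities $p_{w,f}$, or $M$. It finally outputs sequences $\hat\sigma_s$. Writing $\operatorname{avg}_s$ for $U^{-1}\sum_s$, we define
$$\mathrm{Gap}(T)=\mathbb E\,\operatorname{avg}_s\big(V_s^*-V_s(\hat\sigma_s)\big).$$

A *test* is a finite sequence $\sigma$. Running it means showing it at the start of a session and recording whether all of it is rejected. This gives one Bernoulli sample with mean $S_s(\sigma)$. The rest of the session is arbitrary.

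### 3.4 Discussion of the Assumptions

Averaging over surfers is necessary. A surfer whose topic interests nobody else must explore the web alone (see Section 5.7).

Unlike the mechanism of [1], ours has a coordinator and performs exhaustive searches. Choosing an optimal sequence includes maximum coverage as a special case, and so is NP-hard in general. We do not know whether our estimation procedure can be made efficient.

As in [1], surfers continue until they succeed. We use this: to learn sequences of length $K$, we run tests of length up to $8K$.

## 4. MAIN RESULTS

We write $A\lesssim B$ if $A\le C\log^C(NUTK)\,B$ for an absolute constant $C$. In statements without a length parameter $K$, take $K=T$.

### 4.1 Learning All Sequences for All Surfers

**Theorem 1.** *For every $K\ge1$ there is a mechanism, using tests of length at most $8K$, whose estimates $\hat S_s$ after $T$ days satisfy, for every instance and every $1\le k\le K$,*
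$$\mathbb E\,\operatorname{avg}_s\max_{|\sigma|=k}\big|\hat S_s(\sigma)-S_s(\sigma)\big|\ \lesssim\ \sqrt{\frac{M\min(M,k)}{T}}+M^9\sqrt{\frac N{UT}}.$$

The maximum is inside the average, so each surfer may optimize her own estimates. Moreover, the mechanism does not use $R$, so the same data serve every rating function.

**Theorem 2.** *Under Assumption 1, there is a mechanism such that, for every instance,*
$$\mathrm{Gap}(T)\ \lesssim\ \sqrt{\frac{LM}{T}}+M^9\sqrt{\frac N{UT}}.$$

Thus the bias caused by a community's diameter belongs to the use of a common strategy. It is not inherent in sharing feedback. The size of the web affects the leading polynomial terms only through $N/U$, whatever the surfers' interests are.

### 4.2 Lower Bounds

**Theorem 3.** *For every $R$ satisfying Assumption 1, there is $c_R>0$ such that the following hold for every mechanism.*

*(a) If $2\le M\le N$, some instance has $\mathrm{Gap}(T)\ge c_R\min\{1,\sqrt{M/T}\}$, even if all $p_{w,f}$ are given to the mechanism.*

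*(b) For every $M\ge1$, some instance has $\mathrm{Gap}(T)\ge c_R\min\{1,\sqrt{\min(M,U)N/(UT)}\}$, even if all profiles are given to the mechanism.*

The first term of Theorem 2 is therefore the cost of learning a surfer when the web is known. Up to the power of $M$, the second is the cost of learning the web when the surfers are known. For fixed $R$, with $2\le M\le \min(N,T)$ and $U\ge M^{17}N$, the minimax gap is $\sqrt{M/T}$ up to logarithmic factors, whether or not the web is known.

## 5. ANALYSIS

Most of the work goes into the following statement. Put $\gamma=\sqrt{N/(UT)}$.

**Proposition 1.** *Given $K$ and an upper bound $M$ on the number of topics, a mechanism using tests of length at most $4K$ produces estimates in $[0,1]$ such that, with probability at least $1-1/T$,*
$$\operatorname{avg}_s\max_{|\sigma|\le K}|\hat S_s(\sigma)-S_s(\sigma)|\lesssim\sqrt{M\min(M,K)/T}+M^9\gamma.\tag{2}$$

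The mechanism has three stages, each lasting at most $T/3$ days. The first uses community averages to reduce all sequences to about $NM^2$ tests. The second uses repeated feedback from the same surfer to reduce these to about $M$ tests. In the third, each surfer measures about $M$ quantities of her own.

For a sufficiently large absolute constant $C_0$, set
$$\Lambda=\lceil C_0\log(NUTK)\rceil,\qquad m=M\Lambda,\qquad \ell=\Lambda\min(m,N),\qquad\lambda=(UT)^{-2}.$$
We may assume that the bound (2), including its hidden factor, is below one, since otherwise we output zero. Then $M^9\gamma\le1$ and $T/M$ exceeds a large fixed power of $\Lambda$. In particular, rounding numbers of days costs only constant factors.

We identify a test $\sigma$ with its vector $q_\sigma$. A product of tests is their concatenation, and $\mathbf 1$ is the empty test. The mechanism manipulates only tests and coefficients, never the unknown vectors. If a list built in the first or second stage reaches $m$ elements, the mechanism halts and outputs zero.

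### 5.1 Spanners, Novel Vectors and Compression

**Lemma 1.** *A nonempty finite set $\mathcal V$ of vectors spanning a space of dimension at most $r$ contains $v_1,\dots,v_{2r}$, with repetitions allowed, such that every $v\in\mathcal V$ equals $\sum_i c_iv_i$ for some $\|c\|_2\le1$.*

*Proof.* Work in the span, of dimension $r'\le r$; the case $r'=0$ is trivial. Choose the $v_i$ to maximize $\det A$, where $A=\sum_{i=1}^{2r}v_iv_i^\top$. For $v_0\in\mathcal V$, put $A'=A+v_0v_0^\top$. The matrix determinant lemma and maximality give
$$(2r+1-r')\det A'=\sum_{i=0}^{2r}\det(A'-v_iv_i^\top)\le(2r+1)\det A.$$
Hence $v_0^\top A^{-1}v_0\le1$. Take $c_i=v_i^\top A^{-1}v_0$. □

Call $g$ *novel* for $g_1,\dots,g_n$ if $\|g-\sum_jc_jg_j\|_\infty>\lambda$ whenever $\|c\|_2\le1$.

**Lemma 2.** *If every vector after the first in a list from $[0,1]^M$ is novel for its predecessors, the list has fewer than $m$ elements.*

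*Proof.* Let $A_n=\lambda^2I+\sum_{j\le n}g_jg_j^\top$. Put $z=A_n^{-1}g_{n+1}$ and $c_j=g_j^\top z$. Then
$$g_{n+1}-\sum_jc_jg_j=\lambda^2z,\qquad \|c\|_2^2+\lambda^2\|z\|_2^2=g_{n+1}^\top A_n^{-1}g_{n+1}.$$
Novelty forces the last quantity to exceed one, so $\det A_{n+1}>2\det A_n$. Also $\det A_1\ge\lambda^{2M}$, and the trace bound gives $\det A_m\le(\lambda^2+m)^M$. A list of length $m$ would imply $2^{m-1}\le(1+m/\lambda^2)^M$, which is false for large $C_0$. □

The next lemma is the reason that long sequences cost so little.

**Lemma 3.** *Let $\bar q_1,\dots,\bar q_N\in[0,1]^{2M}$. For every sequence $\sigma$ of length at most $K$, there is a sequence $\sigma'$ of the same length, with at most $m$ distinct websites, such that $\|\bar q_\sigma-\bar q_{\sigma'}\|_\infty\le4/T$.*

*Proof.* Define integers $z_w(f)=\lfloor KT\min\{-\ln\bar q_w(f),\ln T\}\rfloor$. For a sequence of length at most $K$ containing $n_w$ copies of $w$,
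$$\Big|\bar q_\sigma(f)-\exp\Big(-\frac1{KT}\sum_wn_wz_w(f)\Big)\Big|\le\frac2T.$$
Indeed, truncation at $\ln T$ changes the product by at most $1/T$, and so does rounding.

Append a coordinate equal to one to each $z_w$. Among nonnegative integer vectors $n$ with the given sum $\sum_wn_wz_w$, choose one with smallest support, of size $\nu$. Suppose two distinct subsets of this support have the same sum of $z_w$. Deleting their intersection leaves disjoint sets $A,B$ with equal sums, and the appended coordinate shows that both are nonempty. Subtract $\min_{w\in A}n_w$ from every count in $A$ and add it to every count in $B$. The sum is preserved and the support shrinks, a contradiction.

All subset sums are therefore distinct, so $2^\nu\le(1+NKT^2)^{2M+1}$. This gives $\nu\le m$. □

A *letter* is one website repeated $2^j\le K$ times, for an integer $j\ge0$. There are at most $N\Lambda$ letters. A *word* is a list of at most $\ell$ letters whose total length is at most $K$. The set $\mathcal W$ of words is closed under prefixes and suffixes, taken letter by letter, and
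$$\log|\mathcal W|\lesssim\min(M,K).\tag{3}$$
By binary expansion of its counts, the sequence $\sigma'$ in Lemma 3 is a rearrangement of a word. Rearranging does not change its vector.

### 5.2 First Stage: Using the Community Average

Let $\bar d=\operatorname{avg}_sd_s$, and discard topics with $\bar d_f=0$. In this subsection, norms and projections refer to the inner product $\langle g,h\rangle=\bar d(gh)$. Two facts drive the argument. The inner product of two tests can be measured by running their concatenation, and multiplication by a test is a contraction.

A *poll* estimates $\bar d(h)$ for all $h$ in a list of $H\le4N\Lambda m$ tests. For $\lfloor T/(6m)\rfloor$ days, every surfer runs an independent, uniformly chosen test from the list. Let $J$ be the total number of sessions. The estimate for $h$ is $H/J$ times the number of sessions in which $h$ was run and rejected. It is unbiased.

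By Bernstein's inequality and a union bound, with probability at least $1-1/(3T)$, all estimates in up to $2m$ adaptively chosen polls have error at most a deterministic $\zeta$, where
$$\lambda\le\zeta\lesssim\sqrt{Nm/J}+Nm/J\lesssim M\gamma.$$
Assume this event, and put $\eta=2\sqrt{m\zeta}\ge\lambda$.

The mechanism keeps a list of words $b_1,\dots,b_n$, initially just $b_1=\mathbf1$. Let
$$E=\Big\{\sum_ic_ib_i:\|c\|_2\le1\Big\}.$$
It repeats the following steps.

1. Poll $ab_ib_n$ and $a^2b_ib_n$, for all $i\le n$ and all $a$ that are letters or $\mathbf1$. Together with earlier polls, this estimates $\|au-v\|^2$ for all $u,v\in E$, given their coefficients. The error is at most $(2\sqrt m)^2\zeta=\eta^2$.
2. Put $u_\emptyset=b_1$. Recursively, for each word $\sigma a$ with last letter $a$, let $u_{\sigma a}\in E$ minimize the estimate of $\|au_\sigma-v\|^2$ over the coefficients of $v$.
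3. If all these estimated minima are at most $(8\ell\eta)^2$, stop. Otherwise take a word violating this bound. For each of its nonempty prefixes $x$, poll $x^2$ and all $xb_i$. This estimates $\operatorname{dist}(x,E)^2$ within $\eta^2$. Append the prefix with the largest estimate to the list.

**Lemma 4.** *The procedure stops with $n<m$. At that point, for all words $\sigma a$ and $\sigma$,*
$$\|au_\sigma-u_{\sigma a}\|\le9\ell\eta,\qquad\|q_\sigma-u_\sigma\|\le9\ell^2\eta.\tag{4}$$

*Proof.* Let $\Pi$ be the projection onto the compact convex set $E$. For $v\in E$, we have $\|g-v\|^2\ge\|g-\Pi g\|^2+\|v-\Pi g\|^2$. Step 2 minimizes the true squared distance up to $2\eta^2$, so
$$\|u_{\sigma a}-\Pi(au_\sigma)\|\le\sqrt2\,\eta.$$

Suppose every prefix of some word lies within $2\eta$ of $E$. Both $\Pi$ and multiplication by a letter are non-expansive. Hence, for each prefix $\sigma a$,
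$$\|u_{\sigma a}-q_{\sigma a}\|\le\sqrt2\,\eta+\|\Pi(au_\sigma)-\Pi(aq_\sigma)\|+2\eta\le\|u_\sigma-q_\sigma\|+4\eta.$$
The error after $t$ letters is thus at most $4t\eta$. It follows that $\|au_\sigma-u_{\sigma a}\|\le(8\ell-4)\eta$, and the word satisfies the bound in step 3.

A violating word therefore has a prefix at distance more than $2\eta$ from $E$. The appended prefix has squared distance more than $4\eta^2-2\eta^2>\lambda^2$. Since $\|\cdot\|\le\|\cdot\|_\infty$, it is novel. Lemma 2 gives $n<m$, so at most $2m$ polls are used.

At termination, $\|au_\sigma-u_{\sigma a}\|^2\le(8\ell\eta)^2+\eta^2$, which proves the first inequality. The second follows by summing along the word and using contraction. □

The errors in (4) are of order $\sqrt\gamma$, which is too large. The following correction replaces them by a product of two such errors. Let $\mathcal H$ be the indexed family of tests $ab_ib_j$, where $a$ is a letter or $\mathbf1$. Then $|\mathcal H|\lesssim NM^2$.

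**Lemma 5.** *For every word $\sigma$, the mechanism can compute a linear combination $y_\sigma$ of tests in $\mathcal H$, whose coefficients have $\ell_1$ norm at most $3\ell m$, such that*
$$\operatorname{avg}_s\max_{\sigma\in\mathcal W}|d_s(q_\sigma-y_\sigma)|\lesssim M^7\gamma.$$

*Proof.* For $\sigma=a_1\cdots a_k$, write
$$u_t=u_{a_1\cdots a_t},\quad z_t=q_{a_{t+1}\cdots a_k},\quad v_t=u_{a_{t+1}\cdots a_k},\quad e_t=a_tu_{t-1}-u_t.$$
Since $e_tz_t=u_{t-1}z_{t-1}-u_tz_t$, telescoping gives $q_\sigma=u_k+\sum_te_tz_t$. Define
$$y_\sigma=u_k+\sum_{t=1}^ke_tv_t.$$
Every $u_t$ and $v_t$ has coefficients of $\ell_1$ norm at most $\sqrt m$, and $b_1=\mathbf 1$. Expanding gives the claimed representation.

Now $q_\sigma-y_\sigma=\sum_te_t(z_t-v_t)$. By Cauchy–Schwarz and (4),
$$\sum_f\bar d_f\,|q_\sigma(f)-y_\sigma(f)|\le81\ell^4\eta^2.$$
Each summand obeys this bound for every $\sigma$. Therefore
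$$\operatorname{avg}_s\max_\sigma|d_s(q_\sigma-y_\sigma)|\le\sum_f\bar d_f\max_\sigma|q_\sigma(f)-y_\sigma(f)|\le81M\ell^4\eta^2.$$
Finally, $\ell\lesssim M$ and $\eta^2\lesssim M^2\gamma$. □

### 5.3 Second Stage: Finding Relations That Hold Surfer by Surfer

No surfer has time to run all of $\mathcal H$. We now find a few *anchor* tests that predict the others. Averaging prediction errors over surfers would let errors of opposite signs cancel, so we average products of two independent errors from the same surfer.

**Lemma 6.** *In $T/3$ days, with probability at least $1-1/(3T)$, the mechanism finds fewer than $m$ anchors $g_j\in\mathcal H$ and coefficients $c_j(h)$ such that*
$$\operatorname{avg}_s\max_{h\in\mathcal H}\Big|d_s\Big(h-\sum_jc_j(h)g_j\Big)\Big|\lesssim M^{7/2}\gamma+M^2\gamma^{1/2}(M/T)^{1/4}.$$

*Proof.* **Schedule.** Let $B$ be the largest power of two not exceeding $T/(6(m+1)\Lambda)$, so that $1/B\lesssim M/T$. For each batch size $\kappa\in\{1,2,4,\dots,B\}$, give every surfer $B/\kappa$ *shifts*. A shift *reads* a test by running it for $2\kappa$ days, obtaining two independent empirical means of $\kappa$ samples each.

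Each shift is independently assigned a uniformly random test of $\mathcal H$, and reads it. Whenever an anchor is chosen, every shift reads that anchor on fresh days. There are at most $\Lambda$ batch sizes, so with at most $m$ anchors each surfer spends at most $2B\Lambda(m+1)\le T/3$ days.

**Statistic.** Fix a test $h$, a list of distinct anchors $g_1,\dots,g_n$ with $n\le m$, and a vector $c$ in the grid
$$\mathcal G_n=\{c\in(\lambda/m)\mathbb Z^n:\|c\|_2\le1\}.$$
Put $X_s=d_s(h-\sum_jc_jg_j)$. A shift of surfer $s$ assigned to $h$ yields two independent unbiased estimates $X',X''$ of $X_s$. Let $\psi$ clip its argument to $[-\Lambda,\Lambda]$, and set
$$n_\kappa=\frac{UB}{\kappa|\mathcal H|},\qquad Z_\kappa=\frac1{n_\kappa}\sum\psi(\sqrt\kappa X')\,\psi(\sqrt\kappa X''),$$
where the sum is over shifts of batch size $\kappa$ assigned to $h$. Then
$$\mathbb EZ_\kappa=\operatorname{avg}_s\mu_{s,\kappa}^2,\qquad\text{where }\ \mu_{s,\kappa}=\mathbb E\,\psi(\sqrt\kappa X').$$

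Write $\sqrt\kappa X'=x+\xi$ with $x=\sqrt\kappa X_s$. The noise $\xi$ is centered. Since $1+\|c\|_2^2\le2$, Hoeffding's inequality gives $\mathbb P(|\xi|>t)\le2e^{-t^2}$. Consequently,
$$|\mu_{s,\kappa}-x|\le\mathbb E(|\xi|-\Lambda+1)_+\le\lambda\qquad\text{if }|x|\le1.\tag{5}$$
If $x>1$, monotonicity of $\psi$ gives $\mu_{s,\kappa}\ge\mathbb E\psi(1+\xi)\ge1-\lambda$, and the case $x<-1$ is symmetric. So in all cases
$$\min(\kappa X_s^2,1)\le2\mu_{s,\kappa}^2+2\lambda^2.\tag{6}$$

Viewed as a sum over all shifts of batch size $\kappa$, the variable $n_\kappa Z_\kappa$ has independent terms bounded by $\Lambda^2$, with total second moment at most $\Lambda^4n_\kappa$. Imagine drawing in advance every shift's reading of every possible anchor. There are $\exp(O(m\Lambda))$ choices of $\kappa$, $h$, the anchor list and $c$. By Bernstein's inequality, with probability at least $1-1/(3T)$, all these choices satisfy
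$$|Z_\kappa-\mathbb EZ_\kappa|\le\theta_\kappa:=C_1\Lambda^2(x_\kappa+x_\kappa^2),\qquad x_\kappa=\sqrt{m\Lambda/n_\kappa}\lesssim M^2\gamma\sqrt\kappa,\tag{7}$$
for a large absolute constant $C_1$. Assume this event. It covers adaptively chosen anchors.

**Choosing anchors.** Say that $c\in\mathcal G_n$ is *accepted* for $h$ if $Z_\kappa\le2\theta_\kappa$ for every $\kappa$. Start with $g_1=\mathbf1$. While some non-anchor $h$ has no accepted vector, make it an anchor.

Suppose $h$ is not novel for the current anchors. Rounding its coefficients toward zero gives $c\in\mathcal G_n$ with $|X_s|\le2\lambda$ for all $s$. By (5), $\mathbb EZ_\kappa\le9\lambda^2T\le\theta_\kappa$, where we used $n_\kappa\le UT$. So $c$ is accepted. Every added anchor is therefore novel, and Lemma 2 shows that fewer than $m$ are chosen.

At the end, let $c(h)$ be an accepted vector for each non-anchor $h$. Each anchor represents itself exactly.

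**Accuracy.** For an accepted vector, (6) and (7) give
$$\operatorname{avg}_s\min(\kappa X_s^2,1)\le\min(1,\,6\theta_\kappa+2\lambda^2)\lesssim x_\kappa\lesssim M^2\gamma\sqrt\kappa.\tag{8}$$
We have $|X_s|\le1+\sqrt m$, and
$$|X_s|\le\min(|X_s|,B^{-1/2})+\sum_\kappa\sqrt{2/\kappa}\,\min(\kappa X_s^2,1)+(1+\sqrt m)\min(X_s^2,1).$$
To check this when $B^{-1/2}<|X_s|<1$, use the least $\kappa$ with $\kappa X_s^2\ge1$. The other two ranges are covered by the first and last terms.

Average over $s$ and apply (8), using Cauchy–Schwarz and $\kappa=B$ for the first term. This yields
$$\operatorname{avg}_s|X_s|\lesssim M\gamma^{1/2}(M/T)^{1/4}+M^{5/2}\gamma.$$

It remains to move the maximum over $h$ inside the average. The residuals $h-\sum_jc_j(h)g_j$ lie in $\mathbb R^M$. By Lemma 1, each is a combination of $2M$ fixed residuals with coefficients in $[-1,1]$. Taking the maximum therefore costs a factor of at most $2M$. □

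### 5.4 Third Stage: Proof of Proposition 1

Substitute the relations of Lemma 6 into $y_\sigma$. This gives known vectors $\phi(\sigma)$, of dimension less than $m$, for which
$$\beta_s=\max_{\sigma\in\mathcal W}\Big|S_s(\sigma)-\sum_j\phi_j(\sigma)\,d_s(g_j)\Big|$$
satisfies
$$\operatorname{avg}_s\beta_s\lesssim M^7\gamma+M^4\gamma^{1/2}(M/T)^{1/4}.\tag{9}$$
Here we used Lemma 5 and $3\ell m\lesssim M^2$.

By Lemma 1, there are words $\sigma_1,\dots,\sigma_{2m}$ with $\phi(\sigma)=\sum_i\alpha_i(\sigma)\phi(\sigma_i)$ and $\|\alpha(\sigma)\|_2\le1$ for every word $\sigma$. Each surfer runs each $\sigma_i$ for $\lfloor T/(6m)\rfloor$ fresh days, obtaining empirical means $A_{s,i}$. She sets
$$\tilde S_s(\sigma)=\sum_i\alpha_i(\sigma)A_{s,i}.$$

The bias is at most $(1+\sqrt{2m})\beta_s$. Apply Hoeffding's inequality and a union bound over surfers and words, using (3). With probability at least $1-1/(3T)$, every surfer has
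$$D_s:=\max_{\sigma\in\mathcal W}|\tilde S_s(\sigma)-S_s(\sigma)|\lesssim\sqrt M\,\beta_s+\sqrt{M\min(M,K)/T}.$$
Since $M^{9/2}\gamma^{1/2}(M/T)^{1/4}\le M^9\gamma+\sqrt{M/T}$, inequality (9) bounds $\operatorname{avg}_sD_s$ by the right side of (2).

We finally pass from words to all sequences. Each surfer chooses an $M$-topic model, consisting of vectors $q'_w\in[0,1]^M$ and one profile, whose rejection probabilities $S'_s$ minimize $\max_{\mathcal W}|S'_s-\tilde S_s|$. A minimizer exists by compactness. Her true model is a candidate, so $|S'_s-S_s|\le2D_s$ on $\mathcal W$.

Apply Lemma 3 to the joint vectors $\bar q_w=(q_w,q'_w)$. Every sequence of length at most $K$ is then within $4/T$ of a single word *in both models at once*. Hence
$$\max_{|\sigma|\le K}|S'_s(\sigma)-S_s(\sigma)|\le2D_s+8/T.$$
This word depends on the true model, but the mechanism never needs to find it. Output $\hat S_s=S'_s$. Every test used was a product of at most four sequences of length at most $K$. □

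### 5.5 Proof of Theorem 1

The claim is trivial if $M>T$. Otherwise, divide the days equally among runs of Proposition 1, one for each pair of powers of two $M'<2T$ and $K'<2K$. The number of runs is $\lesssim1$. If this leaves fewer than two days per run, the claim is again trivial. With failure probability $\lesssim1/T$, every run with $M'\ge M$ meets its bound.

We select $M'$ by Lepski's method [20]. Fix $K'$, and let $\varepsilon(M')$ be the bound (2) for the corresponding run, including its hidden factor. It is known and increasing in $M'$. Measure distances between outputs by $\operatorname{avg}_s\max_{|\sigma|\le K'}|\cdot|$. Select the least $M'$ whose output is within $2\varepsilon(M'')$ of the output for $M''$, for every $M''\ge M'$.

Let $M^*<2M$ be the least power of two that is at least $M$. On the event above, $M^*$ satisfies the selection condition. The selected value is thus at most $M^*$, and its output has error at most $3\varepsilon(M^*)$.

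For sequences of length $k$, use the selected output for the least $K'\ge k$. Then $K'<2k$, and errors never exceed one. Taking expectations proves the theorem. □

### 5.6 Proof of Theorem 2

Use Theorem 1 with $K=T$. Each surfer maximizes the first $T$ terms of (1), with $\hat S_s$ in place of $S_s$, and extends the maximizer arbitrarily. Then
$$V_s^*-V_s(\hat\sigma_s)\le2\sum_{k\le T}r_k\max_{|\sigma|=k}|\hat S_s(\sigma)-S_s(\sigma)|+R(T+1).$$
We have $\sum_kr_k=1$ and $\sum_kkr_k=L$, so $\sum_kr_k\sqrt k\le\sqrt L$. Also $R(T+1)\le\min(1,L/T)\le\sqrt{L/T}$. The result follows from Theorem 1. If $R$ vanishes beyond some $K<T$, that value of $K$ may be used instead. □

### 5.7 Proof of Theorem 3

We use the standard change of measure for bandits [21]. Suppose a group of $g$ surfers always wants the same topic. One *favorite* website covers it with probability $1/2+\varepsilon$, and all others with probability $1/2$. The favorite is uniform among $n\ge2$ candidates, independently of the other surfers' parameters and of anything given to the mechanism. Take
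$$\varepsilon=\tfrac18\min\{1,\sqrt{n/(gT)}\}.$$

Let $P_w$ be the law of the whole experiment when $w$ is the favorite. Let $P_0$ be its law when all the group's visits succeed with probability $1/2$. If $n_w$ is the expected number of the group's visits to $w$ under $P_0$, then
$$\sum_wn_w\le2gT,\qquad \mathrm{KL}(P_0\|P_w)\le4\varepsilon^2n_w.$$
By Pinsker's and Jensen's inequalities, a given member's output starts with the favorite with probability at most $1/n+2\varepsilon\sqrt{gT/n}\le3/4$.

Otherwise her rejection probability after $k$ visits exceeds the optimal value $(1/2-\varepsilon)^k$ by at least $\varepsilon4^{1-k}$. By (1), her expected gap is at least
$$\frac\varepsilon4\sum_kr_k4^{1-k}.$$

For (a), let website $f$ be the favorite of topic $f$, and give each surfer an independent, uniformly chosen single topic. Apply the bound with $g=1$ and $n=M$.

For (b), divide the surfers into $\min(M,U)$ groups of size at most $2U/\min(M,U)$. Give each group its own topic, with an independent favorite, and take $n=N$. In both cases some fixed instance is at least as bad as the average. □

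Taking $g=1$ and $n=N$ shows that a surfer with a private topic can have a gap of order $\min\{1,\sqrt{N/T}\}$, however large the community is.

## 6. THE COST OF EXPLORATION

So far only the final strategies have been evaluated. To count the ratings received while learning, let $Y_s(t)$ be the length of surfer $s$'s session on day $t$, and define
$$\mathrm{Reg}(T)=\mathbb E\,\operatorname{avg}_s\sum_{t=1}^T\big(V_s^*-R(Y_s(t))\big).$$
The next theorem is proved in Appendix A.

**Theorem 4.** *Let $R$ satisfy Assumption 1.*

*(a) Given $M$, a mechanism achieves $\mathrm{Reg}(T)\lesssim(LM+M^{18}N/U)^{1/3}\,T^{2/3}$.*

*(b) Suppose $R$ is strictly decreasing. For every $k\ge1$ there is $c=c(k,R)>0$ with the following property. For every $n\ge2$, if $U=1$, $M=2k+3$, $N=kn+2$ and $T=n^{3k}$, every mechanism has $\mathrm{Reg}(T)\ge cT^{2/3}$ on some instance.*

Part (b) excludes every general bound $C(M)N^AT^{2/3-a}$ with fixed $A,a>0$: choose $k>A/(3a)$ and let $n$ grow. It applies, for example, to the rating $R(Y)=Y^{-2}$ used in the experiments of [1].

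## 7. CONCLUSIONS

In the model of [1], approvals and rejections suffice to learn near-optimal personal search sequences, on average over an arbitrarily diverse community. Each surfer pays for learning her own interests, while the cost of learning the web is divided among all. The best power of $M$ in the shared cost remains open, as does the existence of a polynomial-time version of Theorem 1.

## APPENDIX

## A. PROOF OF THEOREM 4

**Part (a).** Put $A=LM+M^{18}N/U$ and $T_0=\lceil A^{1/3}T^{2/3}\rceil$. If $T_0\ge T$, the bound is trivial. Otherwise run the mechanism of Theorem 2 for $T_0$ days and use its output thereafter. The regret is $\lesssim T_0+T\sqrt{A/T_0}$, as required.

**Part (b).** We hide a good sequence so that it can be located quickly only by using bad ones. The same principle underlies the $T^{2/3}$ lower bound in [22]. All constants below depend only on $k$ and $R$.

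*Construction.* Divide the websites into groups $G_1,\dots,G_k$ of size $n$ and singletons $G_{k+1},G_{k+2}$. We specify a topic by the values $x_w=2q_w(f)\in[0,1]$.

There are $k+2$ *guard* topics. Guard $j$ has $x_w=0$ on $G_j$ and $x_w=1$ elsewhere. Its weight is $(1-\varepsilon)\omega_j$, where $\omega_1>\dots>\omega_{k+2}>0$ are fixed and sum to one. The remaining weight $\varepsilon\le1/2$ goes to *hidden* topics, all of which have $x_w=0$ on $G_{k+2}$.

The null instance has one hidden topic, with $x_w=1/2$ on $G_1,\dots,G_k$ and $x_w=1$ on $G_{k+1}$. Duplicating it brings the number of topics to $2k+3$.

For each $\pi\in G_1\times\dots\times G_k$, instance $\pi$ has $k+1$ hidden topics:

- Topic $j\le k$ has weight $\varepsilon2^{-j}$. It has $x_w=\mathbf1_{w=\pi_i}$ on $G_i$ for $i<j$, and $x_w=\mathbf1_{w\ne\pi_j}$ on $G_j$. It has $x_w=1/2$ on $G_{j+1},\dots,G_k$, and $x_w=1$ on $G_{k+1}$.
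- Topic $k+1$ has weight $\varepsilon2^{-k}$. It has $x_w=\mathbf1_{w=\pi_i}$ on $G_i$ for $i\le k$, and $x_w=0$ on $G_{k+1}$.

*Orderly sequences.* Call a sequence *orderly* if its $t$-th website lies in $G_t$ for every $t\le k+2$. Such a sequence always succeeds within $k+2$ visits.

In every instance, the hidden topics contribute $\varepsilon4^{-t}$ to its rejection probability after $t\le k$ visits. For the null instance this is immediate. In instance $\pi$, if the first $t$ websites agree with $\pi$, the contributing topics are those with $j>t$. Their total weight is $\varepsilon2^{-t}$, and each rejects with probability $2^{-t}$. If the first disagreement is at $j\le t$, only topic $j$ contributes, and it gives $\varepsilon2^{-j}\cdot2^{-(t-j)}\cdot2^{-t}$.

After $k+1$ visits the contribution is $\varepsilon2^{-2k-1}$, except that it is zero in instance $\pi$ when the sequence begins with $\pi$. Thus an orderly sequence not beginning with $\pi$ has the same feedback law in instance $\pi$ as in the null instance. An orderly sequence beginning with $\pi$ gains $r_{k+1}\varepsilon2^{-2k-1}$ in rating.

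*Other sequences.* After $t$ visits, the guards contribute $2^{-t}$ times the total weight of guards whose groups have not been visited. Orderly sequences minimize this for every $t$. Any other sequence is worse by a positive constant at its first deviation. Since every $r_t>0$, it loses at least some $c_1>0$ on the guards. It gains at most $\varepsilon$ on the hidden topics. For $\varepsilon\le c_1/2$, its rating is therefore at least $c_1/2$ below that of any orderly sequence.

*Information.* Fix any sequence. Up to and including its first visit to $G_{k+2}$, a hidden topic has $\mathbb P(Y=t)\le2^{1-t}$, while guard $k+2$ has $\mathbb P(Y=t)\ge2^{-t}$. After that visit, the hidden topics' probabilities vanish. So the laws of $Y$ in the null instance and in instance $\pi$ differ pointwise by at most $2\varepsilon$ times the law for guard $k+2$. Both are at least $\omega_{k+2}/2$ times that law. Their $\chi^2$ divergence, and hence their KL divergence, is at most $8\varepsilon^2/\omega_{k+2}$.

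*Conclusion.* Take $\varepsilon=c_2T^{-1/3}$ for a small constant $c_2$. If the expected number of non-orderly days in the null instance is at least $T^{2/3}$, the regret there is at least $c_1T^{2/3}/2$.

Otherwise, choose $\pi$ such that orderly sequences beginning with $\pi$ are used on at most $T/n^k=T^{2/3}$ days in expectation in the null instance. By the chain rule, the KL divergence from the null experiment to experiment $\pi$ is at most $16c_2^2/\omega_{k+2}$. For small $c_2$, their total variation distance is at most $1/4$.

In instance $\pi$, the expected fraction of days using an orderly sequence beginning with $\pi$ is then at most $n^{-k}+1/4\le3/4$. Every other day loses at least $\min\{c_1/2,\ r_{k+1}\varepsilon2^{-2k-1}\}$. The regret is therefore at least $cT^{2/3}$. □
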